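\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Inexact Projection Methods for the $\ell_1$ Ball\\ under a Duality-Gap Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inexact gradient projection methods accept a projection once a duality gap certifies a fraction $\gamma$ of the best possible decrease. We determine how much this criterion saves on the $\ell_1$ ball in $\mathbb{R}^n$. Cost is measured in reductions, that is, sums or maxima over the coordinates, of which a hyperplane projection takes two. For every fixed $\gamma\in(0,1)$, we give a deterministic method that meets the criterion with $O(\log\log n)$ reductions on every input. We prove that this is optimal among deterministic methods whose reductions are piecewise polynomial, and that such methods need $\Theta(n)$ reductions for an exact projection. The upper and lower bounds match, up to constant factors, jointly in $n$ and $\gamma\in[1/2,1]$.
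\end{abstract}

\noindent\textbf{Keywords:} inexact projection, $\ell_1$ ball, duality gap, Michelot's algorithm, lower complexity bounds.

\section{Introduction}

This paper is concerned with the cost of one inexact projection in a gradient projection method for minimizing a smooth function $f$ over the ball $\Ball=\{\bz\in\mathbb{R}^n:\|\bz\|_1\le\tau\}$. Such problems arise in sparse regression and signal recovery. At an iterate $\bx\in\Ball$, the method has to project $\bv=\bx-\beta\nabla f(\bx)$ onto $\Ball$.

Birgin, Mart\'{\i}nez and Raydan \cite{BMR} accept any feasible point that achieves a fixed fraction of the largest possible decrease in the squared distance to $\bv$. Criteria of this kind are also analyzed in \cite{BLPP,LW}, and a dual bound is used in \cite{BLPP} to verify them. Zhang, Wang, Wang and Yang \cite{ZWWY} use a primal-dual ratio with a threshold $\gamma$ and prove an $O(1/k)$ ergodic rate for the outer iteration. On the $\ell_1$ ball, they apply their criterion to Michelot's algorithm \cite{Mic}, which is a sequence of projections onto hyperplanes. Fewer hyperplane projections are needed in their experiments, but their worst-case bound is $n$, the same as for the exact algorithm. We ask how many steps of this kind the criterion really requires, and whether it is provably cheaper than exact projection.

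Arithmetic operations cannot separate the two tasks, since an exact projection can be found in $O(n)$ operations \cite{Bru,Con}. We count instead the sums and maxima taken over all coordinates, which we call \emph{reductions}. A hyperplane projection consists of two of them, followed by a coordinatewise update. Reductions are also the points at which a parallel implementation must synchronize; see \cite{LT} for a recent GPU solver whose projections are built from them.

In this measure, the known methods behave as follows. Michelot's algorithm is Newton's method for a scalar equation \cite{CMS} and can take order $n$ steps \cite{Con}. Pivoting methods take $O(\log n)$ steps, given exact medians \cite{Bru}, or in expectation with random pivots \cite{DSSC}. Bisection \cite{LY} takes a number of steps that is logarithmic in the ratio of the initial bracket to the final accuracy. This ratio is not bounded in our setting, because the accuracy demanded by the criterion tends to zero as $\bx$ approaches the projection. We know of no earlier guarantee of $o(\log n)$ reductions that holds for all data. On the side of lower bounds, the closest work that we know concerns distributed selection \cite{KLW}, an exact problem posed in a different model.

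Put $L=\ln(1/(1-\gamma))$. In the model described in \S\ref{s.alg}, we prove that the optimal worst-case number of reductions for $\gamma\in[1/2,1]$ is
\begin{equation}\label{e.main}
\Theta\left(\min\left\{n,\ \ln\ln n+\frac{L}{\ln(2+L/\ln n)}\right\}\right),
\end{equation}
where the minimum is $n$ for $\gamma=1$. The contributions behind this formula are the following.
\begin{itemize}
\item We give a deterministic solver that meets the criterion of \cite{ZWWY} with at most $4\log_2\log_2 n+\log_2\frac1{1-\gamma}+O(1)$ sums, for all $\bx$, $\bv$ and $\tau$. It uses $\bx$ to choose the metric of its hyperplane projections.
\item We show that the term $\ln\ln n$ cannot be removed for any fixed $\gamma>0$, however small.
\item We show that the dependence on $\gamma$ is optimal. In particular, exact projection needs $\Omega(n)$ reductions. For every $\gamma>0$, so does any solver that uses $\bx$ only in its stopping test, as the solver of \cite{ZWWY} does.
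\end{itemize}

\subsection{Organization}
The criterion, the cost model and the new solver are described in \S\ref{s.alg}. The solver is analyzed in \S\ref{s.up}. The lower bounds and \eqref{e.main} are proved in \S\ref{s.low}. We close in \S\ref{s.end} with the scope of the results.

\subsection{Notation}
We write $t_+=\max(t,0)$ and set $\sign(0)=1$. Absolute values, signs, minima and positive parts of vectors are taken componentwise, $\circ$ is the componentwise product, and $\be$ is the vector of ones. The length of an interval $I$ is $|I|$. Throughout, $n\ge2$, $\tau>0$, $\gamma\in(0,1]$, $\varepsilon=1-\gamma$ and $L=\ln(1/\varepsilon)\in(0,\infty]$.

\section{Algorithm Description}\label{s.alg}

Let $\bx\in\Ball$ and $\bv\notin\Ball$. The primal and dual objectives of the projection problem are
\[
p(\bz)=\tfrac12\|\bz-\bv\|_2^2,\qquad
q(\bu)=\tfrac12\|\bv\|_2^2-\tfrac12\|\bu-\bv\|_2^2-\tau\|\bu\|_\infty .
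\]
The criterion of \cite{ZWWY} asks for $\bz\in\Ball$ and $\bu$ with $p(\bx)-p(\bz)+\omega\ge\gamma\,(p(\bx)-q(\bu)+\omega)$, where $\omega\ge0$ is an optional relaxation. We take $\omega=0$. A pair accepted with $\omega=0$ is accepted with every $\omega\ge0$.

The dual variable can be replaced by a scalar. For $\nu\in\mathbb{R}$, define
\[
\bw(\nu)=(|\bv|-\nu\be)_+,\qquad \rho(\nu)=\be^T\bw(\nu)-\tau,\qquad
Q(\nu)=\tfrac12\|\bv\|_2^2-\tfrac12\|\bw(\nu)\|_2^2-\tau\nu .
\]
The function $Q$ is concave and $Q'=\rho$. The equation $\rho(\nu)=0$ has a unique root $\nu^*\in(0,\|\bv\|_\infty)$. The projection is $\bz^*=\sign(\bv)\circ\bw(\nu^*)$, and $p(\bz^*)=Q(\nu^*)$. Every $\bu$ satisfies $q(\bu)\le Q(\|\bu\|_\infty)$. Conversely, for $\nu\ge0$ the vector $\bu=\sign(\bv)\circ\min(|\bv|,\nu\be)$ satisfies $q(\bu)\ge Q(\nu)$. Since $\|\bu\|_\infty$ must be computed to evaluate $q$, we regard it as the dual output. The task is then to find $\bz\in\Ball$ and $\nu\ge0$ with
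\begin{equation}\label{e.test}
\boxed{\,p(\bx)-p(\bz)\ \ge\ \gamma\,\big(p(\bx)-Q(\nu)\big).\,}
\end{equation}

Let $D(\nu)=p(\bx)-Q(\nu)$ and $D^*=\min D=p(\bx)-p(\bz^*)$. We will use two immediate observations.
\begin{itemize}
\item A sufficient condition for \eqref{e.test} is
\begin{equation}\label{e.suff}
p(\bz)-Q(\nu)\le\varepsilon D^* .
\end{equation}
\item A necessary condition for \eqref{e.test} is
\begin{equation}\label{e.nec}
D(\nu)\le D^*/\gamma .
\end{equation}
\end{itemize}

We next specify the class of solvers. Fix integers $d\ge2$ and $M\ge10$.

\begin{assumption}\label{a.model}
A solver is deterministic. It knows $n$, $\tau$, $\gamma$ and $\bx$, and it learns about $\bv$ only through reductions. In a reduction it chooses a function $\varphi:\mathbb{R}^2\to\mathbb{R}$ and requests one of the two real numbers
\[
\sum_{i=1}^n\varphi(v_i,x_i),\qquad \max_{1\le i\le n}\varphi(v_i,x_i).
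\]
For each $\xi$, there must be at most $M-1$ breakpoints such that $\varphi(\cdot,\xi)$ is a monotone polynomial of degree at most $d$ on each of the remaining open intervals. The solver ends by announcing $\nu$ and a rule $z_i=\psi(v_i,x_i)$.
\end{assumption}

Each request may depend arbitrarily on $\bx$ and on the earlier answers. The breakpoints and coefficients may depend arbitrarily on $\xi$, and computation between reductions is free. Michelot's algorithm, bisection, and Newton and secant methods for $\rho$ all use $O(1)$ reductions per step, as does the evaluation of \eqref{e.test}. We denote by $T^*(n,\gamma)$ the least $T$ such that some solver achieves \eqref{e.test} with at most $T$ reductions for all $\tau$, $\bx\in\Ball$ and $\bv\notin\Ball$.

Our solver first moves the problem to the simplex. Let
\begin{equation}\label{e.pre}
\bx'=\min\big((\sign(\bv)\circ\bx)_+,|\bv|\big),\qquad
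\tilde\bx=\bx'+\frac{\tau-\be^T\bx'}{\|\bv\|_1-\be^T\bx'}\,(|\bv|-\bx').
\end{equation}
The fraction lies in $[0,1)$. Hence $\tilde\bx\ge0$, $\be^T\tilde\bx=\tau$ and $\|\tilde\bx-|\bv|\|_2\le\|\bx-\bv\|_2$. Replacing $(\bv,\bx)$ by $(|\bv|,\tilde\bx)$ leaves $Q$ unchanged and does not increase $D^*$. It is therefore enough to achieve \eqref{e.suff} when
\begin{equation}\label{e.simplex}
\bv\ge0,\qquad \bx\ge0,\qquad \be^T\bx=\tau,
\end{equation}
and to restore the signs at the end.

Under \eqref{e.simplex}, put $\ba=\bv-\bx$. For a scale $s>0$, define
\[
c_i(s)=\min(s,x_i),\qquad C(s)=\sum_i c_i(s),\qquad \mu(s)=\frac{1}{C(s)}\sum_i c_i(s)\,a_i .
\]
The number $\mu(s)$ is the multiplier of a weighted hyperplane projection, namely of minimizing $\sum_i(y_i^2/(2c_i(s))-a_iy_i)$ subject to $\sum_iy_i=0$, with sums over the support of $\bx$. It resembles the multiplier estimate of affine scaling \cite{Dik}, with weights capped at $s$.

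We will see that either $\mu(s)$ lies within $s$ of $\nu^*$, or an error of order $\varepsilon s$ in the multiplier is acceptable. The solver searches for a scale at which the first alternative gives way to the second. It does so by bisection on the exponent of $s$, a device familiar from approximation schemes \cite{Has}.

\begin{algorithm}[H]
\caption{Inexact $\ell_1$-ball projection with scale search}\label{a.main}
\begin{algorithmic}[1]
\STATE Store $\sign(\bv)$ and replace $(\bv,\bx)$ by $(|\bv|,\tilde\bx)$ according to \eqref{e.pre}.
\STATE Set $\bar\mu=\mu(\tau)$ and $s_0=|\rho(\bar\mu)|$. If $s_0=0$, set $\nu_-=\nu_+=\bar\mu$ and go to line \ref{l.out}.
\STATE Set $k_-=0$ and $k_+=\lceil2\log_2n\rceil$.
\WHILE{$k_+-k_->1$}
\STATE Set $k=\lfloor(k_-+k_+)/2\rfloor$ and $s=2^{-k}s_0$.
\STATE If $\rho(\mu(s)-s)\ge0\ge\rho(\mu(s)+s)$, set $k_-=k$ and $\bar\mu=\mu(s)$. Otherwise set $k_+=k$.
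\ENDWHILE
\STATE Set $s=2^{-k_+}s_0$ and $[\nu_-,\nu_+]=[\bar\mu-2s,\bar\mu+2s]$.\label{l.scale}
\IF{$\varepsilon\ge1/n$}
\STATE Bisect $[\nu_-,\nu_+]$, using the sign of $\rho$, until $\nu_+-\nu_-\le\varepsilon s/6$.
\ELSE
\STATE While $\rho(\nu_-)>\varepsilon s/6$, set $\nu_-\leftarrow\nu_-+\rho(\nu_-)/\#\{i:v_i>\nu_-\}$.\label{l.newton}
\STATE Set $\nu_+=\nu_-+\rho(\nu_-)$.
\ENDIF
\STATE Let $\bz$ be the convex combination of $\bw(\nu_-)$ and $\bw(\nu_+)$ with $\be^T\bz=\tau$. Output $\nu_+$ and $\bz$, with the signs restored.\label{l.out}
\end{algorithmic}
\end{algorithm}

The update in line \ref{l.newton} is Michelot's step. It is needed only for thresholds $\gamma>1-1/n$.

\section{Complexity Analysis}\label{s.up}

We assume \eqref{e.simplex} in the three lemmas of this section.

\subsection{Satisfaction of the criterion}

We first write $D$ as a sum of nonnegative terms. For $\xi\ge0$, consider the one-sided Huber function
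\begin{equation}\label{e.huber}
h(t;\xi)=\max_{y\le\xi}\big(yt-\tfrac12y^2\big)=
\begin{cases}t^2/2,&t\le\xi,\\ \xi t-\xi^2/2,&t\ge\xi.\end{cases}
\end{equation}
It is convex in $t$, with derivative $\min(t,\xi)$, and $0\le h(t;\xi)\le t^2/2$. Moreover,
\begin{equation}\label{e.hb}
\tfrac12\,t\min(t,\xi)\le h(t;\xi)\le t\min(t,\xi)\qquad(t\ge0).
\end{equation}

\begin{lemma}\label{l.huber}
For every $\nu$, it holds that $D(\nu)=\sum_ih(\nu-a_i;x_i)$.
\end{lemma}
\begin{proof}
Substituting $\tau=\sum_ix_i$ into the definition of $D$ gives
\[
D(\nu)=\sum_i\Big(\tfrac12x_i^2-x_i(v_i-\nu)+\tfrac12(v_i-\nu)_+^2\Big).
\]
With $t=\nu-a_i$ we have $v_i-\nu=x_i-t$, and the $i$th term equals $h(t;x_i)$ in both cases of \eqref{e.huber}.
\end{proof}

We call a scale $s>0$ \emph{safe} if $sC(s)\le2D^*$. The next lemma shows how to recognize a safe scale without knowing $D^*$.

\begin{lemma}\label{l.safe}
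\begin{enumerate}
\item[(i)] If $|\mu(s)-\nu^*|>s$, then $s$ is safe.
\item[(ii)] Let $s_0=|\rho(\mu(\tau))|$. Then $|\mu(\tau)-\nu^*|\le s_0$, and every $s\in(0,s_0/n^2]$ is safe.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{l.huber} and \eqref{e.huber}, all numbers $y_i\le x_i$ satisfy
\begin{equation}\label{e.fenchel}
D^*\ge\sum_i\big(y_i(\nu^*-a_i)-\tfrac12y_i^2\big).
\end{equation}
Take $y_i=\pm c_i(s)$, with the sign of $\nu^*-\mu(s)$. Since $c_i(s)^2\le sc_i(s)$, we obtain $D^*\ge C(s)(|\mu(s)-\nu^*|-s/2)$. This proves (i).

For (ii), let $\Delta=|\mu(\tau)-\nu^*|$. We have $c_i(\tau)=x_i$, so $\mu(\tau)$ is an average of numbers $v_i-x_i$ with $x_i>0$. Thus both $\mu(\tau)$ and $\nu^*$ are smaller than $\max_iv_i$. To the left of $\max_iv_i$ the slopes of $\rho$ lie in $[-n,-1]$, and hence $\Delta\le s_0\le n\Delta$. Put $m=\min(\tau,\Delta)$ and take $y_i=\pm mx_i/\tau$ in \eqref{e.fenchel}. Then $\sum_iy_i^2\le m^2$, so
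\[
D^*\ge m\Delta-m^2/2\ge m\Delta/2 .
\]
If $s\le s_0/n^2$, then $ns\le\Delta$. It follows that $C(s)\le\min(\tau,ns)\le m$ and $sC(s)\le m\Delta\le2D^*$.
\end{proof}

We now show that a safe scale determines the accuracy needed in the multiplier. No factor of $n$ is lost here, although $D''$ may be as large as $n$.

\begin{lemma}\label{l.gap}
Suppose that $s$ is safe, $\nu_-\le\nu^*\le\nu_+$ and $\nu_+-\nu_-\le\varepsilon s/6$. Let $\bz$ be the convex combination of $\bw(\nu_-)$ and $\bw(\nu_+)$ with $\be^T\bz=\tau$. Then $\bz\in\Ball$ and $p(\bz)-Q(\nu_+)\le\varepsilon D^*$.
\end{lemma}
\begin{proof}
Write $\rho_\pm=\rho(\nu_\pm)$ and $\delta=\nu_+-\nu_-$. Since $\rho_-\ge0\ge\rho_+$, there is $\theta\in[0,1]$ with $\theta\rho_-+(1-\theta)\rho_+=0$. Then $\bz=\theta\bw(\nu_-)+(1-\theta)\bw(\nu_+)\in\Ball$. Expanding the square gives $p(\bw(\nu))=Q(\nu)-\nu\rho(\nu)$. By the convexity of $p$,
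\[
p(\bz)\le\theta Q(\nu_-)+(1-\theta)Q(\nu_+)+(1-\theta)\delta|\rho_+| .
\]
The concavity of $Q$ gives $Q(\nu_-)\le Q(\nu_+)+\delta|\rho_+|$. Therefore
\begin{equation}\label{e.gap}
p(\bz)-Q(\nu_+)\le\delta|\rho_+| .
\end{equation}

Let $t_i=(\nu^*-a_i)_+$. Since $\nu_+\le\nu^*+s$, Lemma \ref{l.huber} yields
\[
|\rho_+|=D'(\nu_+)=\sum_i\min(\nu_+-a_i,x_i)\le C(s)+\sum_i\min(t_i,x_i).
\]
If $t_i\le s$, then $s\min(t_i,x_i)\le sc_i(s)$. If $t_i>s$, then $s\min(t_i,x_i)\le2h(\nu^*-a_i;x_i)$ by \eqref{e.hb}. Hence $s|\rho_+|\le2sC(s)+2D^*\le6D^*$. Combining this with \eqref{e.gap} completes the proof.
\end{proof}

\subsection{Number of reductions}

\begin{theorem}\label{t.up}
Algorithm \ref{a.main} satisfies Assumption \ref{a.model}, uses only sums, and returns a pair satisfying \eqref{e.test}. If $\varepsilon\ge1/n$, it uses at most
\begin{equation}\label{e.count}
4\big\lceil\log_2\lceil2\log_2n\rceil\big\rceil+\lceil\log_2(24/\varepsilon)\rceil+6
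\end{equation}
reductions. If $\varepsilon<1/n$, the middle term is replaced by $2J$, where $J=\min\{n,\lceil14L/\ln(2+L/\ln n)\rceil\}$, and $J=n$ if $\varepsilon=0$.
\end{theorem}
\begin{proof}
As a function of the original $v_i$, the entry $\tilde x_i$ has at most three affine pieces and is monotone on each side of $0$. So $c_i(s)$ has at most five affine pieces, and $c_i(s)a_i$ has at most ten monotone quadratic pieces. The other summands have at most three affine pieces. Thus Assumption \ref{a.model} holds.

If $s_0=0$, the output is exact. Otherwise, note that the test in the first loop holds exactly when $|\mu(s)-\nu^*|\le s$. By Lemma \ref{l.safe}, this loop starts with, and preserves, the following two properties:
\[
|\bar\mu-\nu^*|\le2^{-k_-}s_0,\qquad 2^{-k_+}s_0\ \text{is safe}.
\]
In line \ref{l.scale}, therefore, $s$ is safe and $[\nu_-,\nu_+]$ is an interval of length $4s$ containing $\nu^*$. The first two lines use four reductions, each pass of the loop uses four, and the final values $\rho(\nu_\pm)$ use two. If $\varepsilon\ge1/n$, bisection takes $\lceil\log_2(24/\varepsilon)\rceil$ further reductions. This gives \eqref{e.count}, and Lemma \ref{l.gap} gives \eqref{e.suff}.

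For $\varepsilon<1/n$ we follow Radzik's analysis of Newton's method \cite{Rad}. Let $\nu_j$ be the iterates in line \ref{l.newton}, and put $\rho_j=\rho(\nu_j)$ and $n_j=\#\{i:v_i>\nu_j\}$. We have $0\le\rho_0\le4ns$ and
\[
0\le\rho_{j+1}=\sum_{\nu_j<v_i\le\nu_{j+1}}(\nu_{j+1}-v_i)\le\Big(1-\frac{n_{j+1}}{n_j}\Big)\rho_j\le\rho_j\ln\frac{n_j}{n_{j+1}} .
\]
The integers $n_j$ are nonincreasing and lie in $[1,n]$, so $\rho_n=0$. By the inequality of arithmetic and geometric means, $\rho_j\le4ns\,(\ln n/j)^j$.

Suppose that $\varepsilon>0$, and put $\lambda=L/\ln n>1$ and $j=\lceil14L/\ln(2+\lambda)\rceil$. From $\lambda\ge(2+\lambda)/3$ and $\ln t\le\sqrt t$ we get $j/\ln n\ge\sqrt{2+\lambda}$. Since $1/\varepsilon>n\ge2$,
\[
(j/\ln n)^j\ge e^{7L}=\varepsilon^{-7}\ge24n/\varepsilon,
\]
and so $\rho_j\le\varepsilon s/6$. Thus line \ref{l.newton} ends after at most $J$ updates, each using two reductions. The slopes of $\rho$ to the left of $\nu^*$ are at most $-1$, so $\nu_-\le\nu^*\le\nu_-+\rho(\nu_-)$. Lemma \ref{l.gap} applies again.
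\end{proof}

The convergence results of \cite{ZWWY} do not depend on how the criterion is met. They therefore hold with Algorithm \ref{a.main} as the projection solver.

\section{Lower Complexity Bounds}\label{s.low}

Both lower bounds use a resisting oracle in the sense of \cite{NY}. An adversary maintains a vector $\bv$ that is consistent with all answers given so far. At the end, it exhibits two consistent vectors for which no single $\nu$ satisfies \eqref{e.nec}. A coordinate is \emph{frozen} if it will never be changed again. A \emph{site} is a set of coordinates that have a common value and are moved together. We may assume that a solver with a budget of $T$ reductions uses all of them.

The following lemma lets the adversary hide a change in $\bv$ by moving $d$ sites.

\begin{lemma}\label{l.move}
Let $\xi_1,\dots,\xi_d$ be points of a compact interval $I$, at distance at least $\sigma>0$ from each other and from the endpoints. Put $\kappa=(2|I|/\sigma)^{d-1}$. Let $\Lambda$ be a linear functional on the polynomials $P$ of degree at most $d$ such that $|\Lambda(P)|\le\eta\max_I|P'|$, where $\kappa\eta<\sigma/4$. Then there are points $\xi_l'$ with $|\xi_l'-\xi_l|\le\kappa\eta$ such that, for all these $P$,
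\[
\sum_{l=1}^d\big(P(\xi_l')-P(\xi_l)\big)=\Lambda(P).
\]
\end{lemma}
\begin{proof}
Note that $\Lambda$ vanishes on constants. Given $d$ distinct nodes, let $P_l$ be an antiderivative of the $l$th Lagrange basis polynomial. Move the nodes according to the differential equation $\dot\xi_l=\Lambda(P_l)$, where $P_l$ is formed at the current nodes. While each node is within $\sigma/4$ of its starting point, the nodes lie in $I$ and are at least $\sigma/2$ apart. Then $|P_l'|\le\kappa$ on $I$, and $|\dot\xi_l|\le\kappa\eta<\sigma/4$. So the solution exists up to time $1$ and obeys this bound. By Lagrange interpolation, $\sum_lP'(\xi_l)P_l$ differs from $P$ by a constant. The time derivative of $\sum_lP(\xi_l)$ is therefore $\sum_lP'(\xi_l)\Lambda(P_l)=\Lambda(P)$. The nodes at time $1$ are the required points.
\end{proof}

\subsection{Dependence on the dimension}

The hard iterate has entries of many sizes, with the $i$th largest entry comparable to $i^{-2}$ at the end of each block of equal entries. Each reduction can be neutralized by displacing some coordinates from a single block. The displacement adds little to $D^*$ unless its length is close to the size of the entries in that block. The adversary avoids this length, and in doing so keeps a constant fraction of the remaining exponents.

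\begin{theorem}\label{t.dim}
Let $T\ge1$ be an integer, and put
\[
\ell=5\cdot10^T,\qquad G=d(3M)^T,\qquad R=40\,T^2G^2\ell\,2^T(12G)^{d-1}\lceil1/\gamma\rceil .
\]
If $n\ge2R^\ell$, then $T^*(n,\gamma)>T$. In particular, for fixed $\gamma$, $d$ and $M$,
\[
T^*(n,\gamma)\ge(1-o(1))\log_{10}\ln n\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
The second statement follows from the first, because $\ln(2R^\ell)=O(T\,10^T)$. We prove the first in five steps.

\medskip\noindent\emph{Step 1: the instance.}
For $j=1,\dots,\ell$, \emph{level} $j$ consists of $N_j=R^j$ coordinates with $x_i=R^{-2j}$. The remaining coordinates are frozen at $x_i=v_i=0$. Put $\tau=\be^T\bx$. We call $a_i=v_i-x_i$ the \emph{position} of coordinate $i$. All positions in the levels will be at least $1$, so that $\bv\notin\Ball$, \eqref{e.simplex} holds and Lemma \ref{l.huber} applies. On level $j$, the function used in the $k$th reduction is a function $\varphi_{kj}$ of the position.

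After $k$ answers, the adversary has integers $t_0<\dots<t_k$, scales $\delta_c=R^{-2t_c}$, and closed intervals $J_0\supset\dots\supset J_k$ with $|J_c|=\delta_c/R$. Some coordinates are \emph{free}, and their positions lie in $J_k$. For every $j$, the map $\Phi_j=(\varphi_{1j},\dots,\varphi_{kj})$ is polynomial on $J_k$.

For each $c=1,\dots,k$ there are also a level $j_c$, a point $y_c\in J_c$ and a \emph{group} of $G$ sites. Each of these sites contains $N_{j_c}/(4TG)$ coordinates of level $j_c$. The $l$th site is created at position $y_c-\delta_c(1+l/G)$, for $l=1,\dots,G$. It always stays in its \emph{home}, the closed interval of radius $\delta_c/(4G)$ around that position. A run of $d(3M)^{T-k+c}$ consecutive sites is \emph{live}, and the other sites are frozen. On the convex hull of the live homes, $\Phi_{j_c}$ coincides with a polynomial map $\Psi_c$. Put $b_c=N_{j_c}\Psi_c'(y_c)\in\mathbb{R}^k$. The adversary maintains polynomials $\alpha_{jc}$ such that
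\begin{equation}\label{e.inv}
N_j\Phi_j'(y)=\sum_{c=1}^k\alpha_{jc}(y)\,b_c,\qquad \sum_{c=1}^k|\alpha_{jc}(y)|\le2^k-1\qquad(y\in J_k,\ 1\le j\le\ell).
\end{equation}
Initially $t_0=4\cdot10^T$ and $J_0=[1,1+\delta_0/R]$, and all coordinates in the levels are free at position $1$.

\medskip\noindent\emph{Step 2: compensation.}
We claim that after any displacement of the free coordinates within $J_k$, the sums of the first $k$ functions can be restored by moving any $d$ live sites of each group $c$, each by at most $\delta_c/(10TG)$.

Integrate \eqref{e.inv} along each displacement. Level $j$ has at most $N_j$ free coordinates, so the vector of sums changes by $\sum_c\lambda_cb_c$, where
\[
|\lambda_c|\le\ell\,2^T|J_k|\le\ell\,2^T\delta_c/R .
\]
Apply Lemma \ref{l.move} to the $d$ sites of group $c$, with
\[
I=[y_c-3\delta_c,\,y_c],\qquad \sigma=\delta_c/(2G),\qquad \Lambda(P)=-4TG\lambda_cP'(y_c).
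\]
Here $\kappa=(12G)^{d-1}$, and the choice of $R$ gives $\kappa\eta\le\delta_c/(10TG)<\sigma/4$. The resulting move changes the vector of sums by $-\lambda_cb_c$, as required. We will compensate with each group at most $T$ times, so every site stays in its home.

\medskip\noindent\emph{Step 3: answering the $k$th reduction.}
Suppose that $k-1$ answers have been given. The adversary proceeds as follows.

(a) For each $c<k$, split the live run into $M$ equal consecutive blocks. For at least one block, the convex hull of the homes contains no breakpoint of $\varphi_{kj_c}$. Keep the middle third of this block live, and freeze the rest of the run. This determines the new last components of $\Psi_c$ and $b_c$. Denote the latter by $b_{ck}$.

(b) The functions $\varphi_{k1},\dots,\varphi_{k\ell}$ have fewer than $\ell M$ breakpoints in total. Choose a closed interval $I_k\subset J_{k-1}$ of length $|J_{k-1}|/(2\ell M)$ containing none of them. Let $I_k^\circ$ be its closed middle third. Put
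\[
E_j(y)=N_j\varphi_{kj}'(y)-\sum_{c<k}\alpha_{jc}(y)\,b_{ck},
\]
and let $(j_k,y_k)$ maximize $|E_j(y)|$ over all levels $j$ and all $y\in I_k^\circ$. Set $\alpha_{jk}(y)=E_j(y)/E_{j_k}(y_k)$, or $\alpha_{jk}=0$ if the maximum is zero. For $c<k$, replace $\alpha_{jc}(y)$ by $\alpha_{jc}(y)-\alpha_{jk}(y)\alpha_{j_kc}(y_k)$. This is one step of Gaussian elimination. With $b_k=N_{j_k}\Phi_{j_k}'(y_k)$, the identity in \eqref{e.inv} now holds on $I_k^\circ$ in all $k$ components. Since $|\alpha_{jk}|\le1$ there, the sum of the absolute values is at most $2(2^{k-1}-1)+1=2^k-1$.

(c) Put $W_k=10^{T-k}$. Choose $t_k\in\{t_{k-1}+1,\ t_{k-1}+1+8W_k\}$ such that
\begin{equation}\label{e.far}
|t_k-j_k|\ge4W_k .
\end{equation}
Since $R\ge18\ell M$, we have $\delta_k\le|J_{k-1}|/R\le|I_k|/9$. Hence $[y_k-3\delta_k,y_k]\subset I_k$, and we can choose $J_k\subset I_k^\circ$ of length $\delta_k/R$ containing $y_k$.

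(d) Create group $k$ from free coordinates of level $j_k$, with all its sites live. Their homes lie in $I_k$, so the definition of $b_k$ in (b) agrees with Step 1. From every level, move one free coordinate to each endpoint of $I_k$ and freeze it. We call these $2\ell$ coordinates \emph{guards}. Move all remaining free coordinates to $y_k$. These displacements take place within $J_{k-1}$, so Step 2 restores the first $k-1$ sums, using sites of the older groups that are still live. Finally, answer the $k$th reduction truthfully for the resulting vector.

In all $T$ rounds, level $j$ loses at most $N_j/4+2T\le N_j/2$ free coordinates. The construction can therefore be completed.

\medskip\noindent\emph{Step 4: maxima are preserved.}
Consider a coordinate that is not frozen when the $k$th answer is given. If it is free or belongs to group $k$, it stays in $I_k$, between two guards of its level. Otherwise it belongs to the middle third of a block chosen in (a), and it stays between frozen sites of the outer thirds. In both cases it lies between two frozen coordinates of its level, on an interval where the $k$th function is monotone. So the maximum of that function is always attained at a coordinate that was already frozen, and it never changes. Thus all answers, whether sums or maxima, remain valid under the later moves.

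\medskip\noindent\emph{Step 5: two indistinguishable inputs.}
Put $t=t_T+1$, $\delta=R^{-2t}$ and $W_0=10^T$. By (c), $t_k+W_k\le t_{k-1}+1+9W_k\le t_{k-1}+W_{k-1}$. Since $t=t_T+W_T$, we get $t\le t_k+W_k$ for all $k$, and in particular $t\le\ell$. Together with \eqref{e.far}, this gives
\begin{equation}\label{e.exp}
3t_k+|t_k-j_k|\ge3t+1\quad(1\le k\le T),\qquad 4t_0\ge3t+1 .
\end{equation}
For any $y\in J_T$, move all free coordinates to $y$ and compensate. This produces an input consistent with all $T$ answers.

We estimate $D(y)$ for this input by Lemma \ref{l.huber}. The free coordinates contribute nothing, and neither do the coordinates outside the levels. A coordinate of group $k$ has $0<y-a_i\le4\delta_k$. By \eqref{e.hb} and \eqref{e.exp}, the group contributes at most
\[
16R^{j_k}\delta_k\min(\delta_k,R^{-2j_k})=16R^{-3t_k-|t_k-j_k|}\le16R^{-3t-1}.
\]
Each of the $2\ell T$ guards contributes at most $|J_0|^2/2\le R^{-3t-1}/2$. Hence
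\[
D^*\le D(y)\le T(\ell+16)R^{-3t-1}.
\]

The solver announces the same $\nu$ for all these inputs. Since $|J_T|=R\delta\ge2\delta$, we can choose $y\in J_T$ with $|\nu-y|\ge\delta$. Level $t$ has at least $R^t/2$ free coordinates. Each has $x_i=\delta$, and so contributes at least $\delta^2/2$ to $D(\nu)$. As $R>4T(\ell+16)/\gamma$, we conclude that
\[
D(\nu)\ge R^{-3t}/4>D^*/\gamma .
\]
This violates \eqref{e.nec}.
\end{proof}

\subsection{Dependence on the threshold}

The second lower bound already holds at the iterate $\bx=0$. Here the adversary keeps many coordinates exactly at $\nu^*$, so that the solver cannot decide whether they belong to the support of the projection.

\begin{theorem}\label{t.acc}
There is a constant $K$, depending only on $d$ and $M$, with the following property. If $\gamma\ge1/2$ and $S:=T^*(n,\gamma)+1\le n/K$, then
\[
L\le KS\ln(2+S/\ln n).
\]
In particular, $T^*(n,1)+1>n/K$.
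\end{theorem}

\begin{proof}
Take $\bx=0$ and $\tau=1$, so that each reduction applies the same function to all $v_i$. Put
\[
T=S-1,\qquad X=n/S,\qquad H=2d+\frac{8dS}{\ln X},\qquad \kappa=(2d+4)^{d-1}.
\]
We may assume that $X$ is larger than any given constant depending on $d$. After $k$ answers, the adversary has a consistent vector $\bv\in[1,3]^n$ and numbers $y$ and $\sigma>0$ with the following properties.
\begin{enumerate}
\item[(i)] We have $\nu^*=y$. There are $B_k$ free coordinates equal to $y$, and $r_k$ coordinates that are at least $y+\sigma$, one of which equals $3$. All other coordinates are smaller than $y$.
\item[(ii)] There are $d$ sites at $y-\sigma,\dots,y-d\sigma$, each containing the same number $m\ge B_k/H$ of coordinates. Every coordinate that is neither free nor in these sites is frozen.
\item[(iii)] On $I=[y-(d+1)\sigma,\,y+\sigma]$, each of the first $k$ functions is a polynomial and is bounded above by its value at some frozen coordinate.
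\end{enumerate}
Initially $y=2$, $\sigma=1/(d+2)$, $r_0=1$ and $m=\lceil n/H\rceil$, and all remaining coordinates are free.

Put $g=\sigma/(5\kappa H)$. Suppose that the free coordinates move to arbitrary values $v_i'\in[y,y+g]$. Apply Lemma \ref{l.move} on $I$ with
\[
\Lambda(P)=-\frac1m\sum_{i\text{ free}}\big(P(v_i')-P(y)\big),\qquad \eta=Hg .
\]
It restores the first $k$ sums by moving the sites by at most $\sigma/5$. The sites stay in $I$ and below $y$. By (iii), the first $k$ maxima are unchanged as well.

We now answer the next reduction. Let $A=2(H+1)(d+2)$. The $M$ intervals
\[
\big[\,y+\zeta/(d+2),\ y+(H+1)\zeta\,\big],\qquad \zeta=gA^{-1},\dots,gA^{-M},
\]
are disjoint subsets of $[y,y+g]$. Fix $\zeta$ such that its interval contains no breakpoint of the new function. Put $y'=y+\zeta$, $\sigma'=\zeta/(d+2)$ and $r'=\lceil r_k/H\rceil$. Distribute the free coordinates within this interval as follows.
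\begin{itemize}
\item Freeze one of them at $y'-(d+1)\sigma'$, the left endpoint.
\item Form $d$ new sites at $y'-\sigma',\dots,y'-d\sigma'$, with $\lceil B_k/H\rceil$ coordinates each.
\item Freeze $r'$ of them at $y'+r_k\zeta/r'$, which lies in $[y'+\zeta,\,y'+H\zeta]$.
\item Leave the others free at $y'$.
\end{itemize}
Compensate with the old sites, freeze those sites, and answer truthfully.

Raising the multiplier from $y$ to $y'$ lowers the contribution of the $r_k$ large coordinates to $\rho$ by $r_k\zeta$. The $r'$ new large coordinates add exactly this amount. Thus $\rho(y')=0$. Since also $y+\sigma\ge y'+\sigma'$, properties (i) and (ii) hold for $y'$ and $\sigma'$. The new interval $I$ is contained in the old one. It lies between two frozen coordinates, and the new function is monotone between them. So (iii) holds too.

We check that there are enough coordinates. We have $B_0\ge(1-d/H)n-d-1$ and
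\[
r_{k+1}\le(1+1/H)r_k+1,\qquad B_{k+1}\ge(1-d/H)B_k-(d+1)-(r_{k+1}-r_k).
\]
The choice of $H$ gives $1-d/H\ge e^{-2d/H}$ and $e^{2dS/H}\le X^{1/4}$. For $k\le T$ and $X$ large, it follows that
\[
r_k\le Se^{S/H}\le SX^{1/4},\qquad B_k\ge S\big(X^{3/4}-d-1-X^{1/4}\big)\ge r_k .
\]
Each round divides $\sigma$ by at most $5\kappa H(d+2)A^M$. The final value of $g$ is therefore at least $H^{-K_1S}$, where $K_1$ depends only on $d$ and $M$.

After $T$ answers, consider the current vector and the vector obtained by moving all free coordinates to $y+g$ and compensating. Both are consistent with the answers. Their multipliers are $y$ and $y+gB_T/(B_T+r_T)\ge y+g/2$. For one of them, the announced $\nu$ satisfies $|\nu-\nu^*|\ge g/4$. The slopes of $D'=-\rho$ are at least $1$ on $(-\infty,3)$, and $\nu^*+g/4<3$. By convexity, $D(\nu)-D^*\ge g^2/32$. On the other hand, $D^*=p(0)-p(\bz^*)\le\bv^T\bz^*\le3$, so \eqref{e.nec} gives $D(\nu)-D^*\le\varepsilon D^*/\gamma\le6\varepsilon$. Hence $\varepsilon\ge g^2/192$, and $L=O(S\ln H)$.

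It remains to estimate $H$. If $S\le\sqrt n$, then $H\le2d+16dS/\ln n$. If $S>\sqrt n$, then $\ln n<2\ln S\le2\sqrt S$, and so $H\le10dS\le40d(S/\ln n)^2$. In both cases $\ln H=O(\ln(2+S/\ln n))$.
\end{proof}

\subsection{Optimal complexity}

We can now combine the three theorems.

\begin{theorem}\label{t.main}
Fix $d\ge2$ and $M\ge10$. For all sufficiently large $n$ and all $\gamma\in[1/2,1]$, the number $T^*(n,\gamma)$ has the order \eqref{e.main}, with constants depending only on $d$ and $M$. This order is attained by Algorithm \ref{a.main}. Moreover, $T^*(n,\gamma)=\Theta(\log\log n)$ for every fixed $\gamma\in(0,1)$, whereas $T^*(n,1)=\Theta(n)$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{t.up}, since $\ln(2+L/\ln n)\le\ln3$ when $\varepsilon\ge1/n$. Theorem \ref{t.dim} gives the lower bound for fixed $\gamma$. It also gives $T^*(n,\gamma)\ge T^*(n,1/2)=\Omega(\ln\ln n)$, uniformly for $\gamma\ge1/2$.

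Let $S=T^*(n,\gamma)+1$. If $S>n/K$ or $S\ge L$, then $S=\Omega(\min\{n,L/\ln(2+L/\ln n)\})$. Otherwise, Theorem \ref{t.acc} gives $L\le KS\ln(2+L/\ln n)$, with the same conclusion. Taking the larger of the two lower bounds proves \eqref{e.main}.
\end{proof}

Our last result shows that the saving is available only to solvers that use $\bx$ to construct their trial points.

\begin{corollary}\label{c.blind}
Suppose that a method generates trial pairs $(\bz,\nu)$ from $\bv$ and $\tau$ alone, with $O(1)$ reductions per trial, and stops at the first pair satisfying \eqref{e.test}. For every $\gamma>0$, it needs $\Omega(n)$ trials in the worst case. This applies to the inexact $\ell_1$-ball projection method of \cite{ZWWY} with $\omega=0$.
\end{corollary}
\begin{proof}
Evaluate $\rho(\nu)$ after each trial and stop only when it vanishes. This defines an exact solver. By Theorem \ref{t.acc}, there is an input $(\bv,\tau)$ for which the first $\Omega(n)$ trials all have $\nu\ne\nu^*$. For each of them, $D(\nu)-D^*=Q(\nu^*)-Q(\nu)$ is positive and independent of $\bx$. Since $D^*\to0$ as $\bx\to\bz^*$, all these trials violate \eqref{e.nec} when $\bx\in\Ball$ is close enough to $\bz^*$.
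\end{proof}

\section{Conclusions}\label{s.end}

We have determined the number of reductions needed to meet the duality-gap criterion on the $\ell_1$ ball. A fixed threshold $\gamma<1$ lowers this number from $\Theta(n)$ to $\Theta(\log\log n)$. Stopping Michelot's algorithm early does not achieve this saving in the worst case. It is achieved by weighting the hyperplane projections with the current iterate and searching for the scale at which the weights are capped.

These are worst-case results in exact arithmetic, and we report no numerical experiments. For fixed $\gamma$, Algorithm \ref{a.main} performs $O(n\log\log n)$ arithmetic operations, so its advantage over linear-time exact methods lies in the number of global steps. The lower bounds concern the certified criterion \eqref{e.test} and solvers satisfying Assumption \ref{a.model}. They do not cover solvers that randomize, address coordinates by index or use a median as a primitive. In particular, random pivots give an exact projection in $O(\log n)$ expected steps. We do not know whether randomization can remove the term $\log\log n$ from the inexact problem.

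\end{document}
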